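# Minimax Decision Loss for prescriptive analysis with many decisions and high-dimensional contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest total decision loss that $T$ simulation runs can guarantee when one of $K$ decisions must be chosen for each context in $[0,1]^d$. Performance is Lipschitz in the context, and the noise is heteroscedastic with unknown bounded variance. The answer is sharp up to universal constants for all $T\ge K\ge2$ and all $d$, and is attained without replication. In high dimension, loss $\varepsilon$ requires a budget of $(Kd\varepsilon^2)^{\Theta(\log K/\varepsilon^2)}$, which is polynomial in the dimension but superpolynomial in the number of decisions. The upper bound rests on a new inequality between the description length of a density and its Fisher information.

## 1. Introduction

A decision rule can be trained on simulation output and applied later, once the context is known. Jin, Shen, Lee and Shoemaker (2023) study this problem with Lipschitz performance, unknown heteroscedastic noise and one observation per decision-context pair. Their objective is the total decision loss over all contexts. Their application has 51 decisions and a uniform context in a 16-dimensional box.

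For a fixed instance, they bound the loss by $\exp(-cT^{1/(1+\xi)})$ on compact sets without ties, where $\xi>0$ is a tuning parameter. The order of this bound involves neither the dimension nor the number of decisions, and they argue that tuning can offset a high dimension. Ties prevent them from obtaining a rate for the total loss. We ask what the best achievable total loss is, as a joint function of the budget, the dimension and the number of decisions.

### 1.1. Challenges from many decisions and high-dimensional context

In low dimension one can estimate every performance function uniformly well. In high dimension this takes exponentially many runs, and only accuracy at most contexts is affordable.

With many decisions, accuracy at most contexts is insufficient. Each estimate may be too optimistic on a different set of volume $1/K$, and the rule will select it exactly there. The relevant error is therefore an $L_p$ error with $p\approx\log K$. Its dependence on $p$ and $d$ must be found jointly.

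### 1.2. Budget requirements for prescriptive analysis

Two streams of work are relevant.

The first is ranking and selection. Without contexts, the required budget is linear in $K$ (Even-Dar et al. 2006). Contextual results cover linear models (Shen et al. 2021), optimal error exponents for finitely many contexts (Du et al. 2024), and consistency under Gaussian process priors (Ding et al. 2022). Nonparametric active learning gives rates under margin conditions, with the dimension held fixed (Locatelli et al. 2017, Kpotufe et al. 2022).

The second is Lipschitz regression. In fixed dimension the error from $n$ observations has order $n^{-1/(d+2)}$ (Stone 1982). The closest work to ours is Bizeul and Klartag (2025). For Gaussian or uniform contexts, they show that the squared $L_2$ risk has order $\log d/\log n$ when $d^5\le n\le e^{c\sqrt d\log d}$. Applying their estimator to each decision loses a factor $\sqrt K$, and gives a budget of $d^{O(K/\varepsilon^2)}$ for large $d$.

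### 1.3. Gaps and Contributions

Neither stream determines how the dimension and the number of decisions interact. We make three contributions.

1. We find the minimax total loss for all $T,d,K$, up to universal constants (Theorem 3). For $d\ge(1+\log K)^2/\varepsilon^2$, the required budget is $(Kd\varepsilon^2)^{\Theta(\log K/\varepsilon^2)}$. No adaptive allocation avoids this superpolynomial growth in $K$.
2. We bound the $L_p$ metric entropy of Lipschitz functions with the dependence on $p$ and $d$ that this result needs (Theorem 2 and Proposition 1).
3. We show that the error in describing a random density, integrated over description lengths, is nearly subadditive over coordinates (Lemma 1 and Theorem 1).

Section 2 defines the problem. Section 3 develops the estimation theory, and Section 4 derives the optimal loss. Section 5 gives examples, Section 6 concludes, and Section 7 contains the proofs.

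## 2. Problem Definition

Let $\chi$ be a set of $K\ge2$ decisions, and give $Y=[0,1]^d$ the uniform distribution. A run at $(x,y)$ returns $\tilde G=f_x(y)+\sigma_x(y)\epsilon$. A procedure makes at most $T\ge K$ runs, possibly adaptively and with randomization, and outputs a rule $\hat x:Y\to\chi$. Its total decision loss is the expected opportunity cost
$$\varpi=E\int_Y\Big(f_{\hat x(y)}(y)-\min_{x\in\chi}f_x(y)\Big)\,dy .$$

### 2.1. Minimax loss and assumptions

**Assumption 1.** Each $f_x:Y\to[0,1]$ is 1-Lipschitz in the Euclidean norm.

**Assumption 2.** Each $\sigma_x:Y\to[0,1]$ is measurable and unknown.

**Assumption 3.** In each run, $\epsilon$ is standard normal and independent of the past.

Let $\varpi^*(T,d,K)$ be the infimum over procedures of the supremum of $\varpi$ over these instances.

**Remark:** Other fixed bounds on the range, the Lipschitz constant and the noise change only the constants in Theorem 3. No margin condition or smoothness of $\sigma_x$ is assumed. The lower bounds hold with $\sigma_x\equiv1$.

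Logarithms are natural, and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive universal constants that may change from line to line. Put
$$\kappa=\log(eK),\qquad \nu=\log(eT/K).$$

## 3. Estimation by Finite Codebooks

We work with the standard Gaussian measure $\gamma$ and then transfer the result to the cube. A rare region of large error can be represented by a density concentrated on that region. We first bound the length of a description of such a density.

### 3.1. Describing a random density

Densities are taken with respect to $\gamma$. Call a density *regular* if its logarithm is bounded and Lipschitz. For a random regular density $\rho$, define
$$e_\rho(w)=\inf_{\log|\mathcal C|\le e^w}E\min_{\hat\rho\in\mathcal C}\mathrm{KL}(\rho\|\hat\rho),\qquad \mathcal H(\rho)=\int_0^\infty e_\rho(w)\,dw .$$
The infimum is over finite deterministic sets $\mathcal C$ of densities, called codebooks. Thus $w$ is the logarithm of the description length. Since $e_\rho$ is nonincreasing, $e_\rho(w)\le\mathcal H(\rho)/w$.

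Draw $\rho$, and then draw $Z$ from $\rho$. With norms taken under this joint law, put
$$s(\rho)=\|1+\log_+\rho(Z)\|_{10},\qquad J(\rho)=\big\||\nabla\log\rho(Z)|^2\big\|_{10}.$$

**Lemma 1.** *Split the coordinates as $Z=(Z_1,Z_2)$. Let $\rho_1$ be the conditional density of $Z_1$ given $(\rho,Z_2)$, and define $\rho_2$ symmetrically. Then*
$$\sqrt{\mathcal H(\rho)}\le\sqrt{\mathcal H(\rho_1)+\mathcal H(\rho_2)}+Cs(\rho).$$

**Remarks:** The coefficient 1 in front of the square root allows the lemma to be iterated. The proof uses two known devices. Revealing random observations removes correlations (Montanari 2008, Raghavendra and Tan 2012). Conditionally independent couplings yield information inequalities (Zhang and Yeung 1998).

**Lemma 2.** *Every random regular density satisfies $s(\rho)\le C(1+J(\rho))$.*

**Lemma 3.** *If $\rho$ is a random regular density on $\mathbb R^n$ with $J(\rho)\le a$, then $\mathcal H(\rho)\le C_a\log(2n)$.*

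**Theorem 1.** *Let $p,J\ge1$. Let $\rho$ be a random regular density on $\mathbb R^d$ with $\sup\log\rho-\inf\log\rho\le p$ and $J(\rho)\le J$. Then*
$$\mathcal H(\rho)\le CJ\big(p+\log_+(d/J)\big).$$

**Remarks:** We will need an error that is a small multiple of $p$. Theorem 1 gives it at $w$ of order $J+(J/p)\log_+(d/J)$. The Poincaré inequality instead suggests polynomials of degree about $J$, which correspond to $w\approx J\log(d/J)$. Saving the factor $p$ is what makes the final bound sharp.

Lemma 2 is a standard type of consequence of the logarithmic Sobolev inequality. Recursion over random splits of the coordinates also appears in the Fourier-analytic work of Kelman et al. (2020).

### 3.2. Properties under random sampling

Let $F$ be a random function on $\mathbb R^d$ with finitely many possible realizations, and let $\bar F$ be a rounding of $F$. Let $M_n=(Z_i,\bar F(Z_i))_{i\le n}$, where the $Z_i\sim\gamma$ are independent of each other and of $F$. Let $Z\sim\gamma$ be independent of everything else.

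**Lemma 4.** *Suppose that $\bar F$ takes values in a fixed set of size at most $e^h$. For every integer $N\ge1$ there is $n\le N^3$ with the following property. Let $F_1,\dots,F_u$ be independent draws from the law of $F$ given $M_n$. If $W$ is a function of $(M_n,F_1,\dots,F_u)$ with at most $e^N$ values, then*
$$I\big((\bar F_l(Z))_{l\le u};\,W\mid M_n,Z\big)\le(uh+1)/N .$$

**Theorem 2.** *Let $1\le w\le d$ and $\ell=\log(d/w)\le w$, and put*
$$\delta_p=\sqrt{p(p+\ell)/w}.$$
*Suppose that $F$ is 1-Lipschitz with values in $[0,\sqrt w]$, and round it down to multiples of $1/(100w)$. There is $n\le e^{Cw}$ such that two independent draws $F,F'$ from the law of $F$ given $M_n$ satisfy*
$$\|F(Z)-F'(Z)\|_p\le C\delta_p\qquad\text{for all }p\ge1 .$$

**Proposition 1.** *For $w$ as in Theorem 2 and every $p\ge1$, the 1-Lipschitz functions $Y\to[0,\sqrt w]$ have an $L_p(Y)$-net $\mathcal G$ of radius $C\delta_p$ with $\log|\mathcal G|\le e^{Cw}$.*

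**Remarks:** The error has a sub-Gaussian part $\sqrt{p\ell/w}$ and a sub-exponential part $p/\sqrt w$. The lower bounds below show that both are necessary.

## 4. Optimal Total Decision Loss

### 4.1. Selection without replication

Define the norm
$$\|h\|_{[K]}=\sup\Big\{\int_Y h\psi:\ |\psi|\le K,\ \int_Y|\psi|\le1\Big\}.$$
Given a finite set $\mathcal G$ of functions, choose for each pair $g,g'\in\mathcal G$ a function $\psi$ attaining $\|g-g'\|_{[K]}$. Let $\Psi$ be the set of these choices.

The procedure simulates each decision once at each of $n=\lfloor T/K\rfloor$ independent uniform contexts $y_{x,i}$. It computes the minimum-distance estimates (Yatracos 1985)
$$\hat f_x\in\arg\min_{g\in\mathcal G}\ \max_{\psi\in\Psi}\Big|\int_Y g\psi-\frac1n\sum_{i\le n}\tilde G_{x,i}\,\psi(y_{x,i})\Big|$$
and returns $\hat x(y)\in\arg\min_x\hat f_x(y)$.

**Proposition 2.** *If $\mathcal G$ is an $L_\kappa(Y)$-net of radius $\delta$ for the functions in Assumption 1, this procedure has*
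$$\varpi\le C\delta+CK\sqrt{\log(K|\mathcal G|)/n}.$$

### 4.2. Limits of adaptive allocation

**Proposition 3.** *For every integer $1\le k\le d$,*
$$\varpi^*\ge c\min\Big\{1,\ \frac{\min(\kappa,k)}{\sqrt k}\Big(\frac KT\Big)^{1/(k+2)}\Big\}.$$

**Proposition 4.** *If $\log K\le d$ and an integer $1\le k\le d$ satisfies $(d/k)^k\ge CT$, then $\varpi^*\ge c\min\{1,\sqrt{\kappa/k}\}$.*

**Remarks:** In Proposition 3, each decision is good on a few cells of its own random partition. A context is rarely deep inside a cell for any one decision, but with many decisions this happens for some of them. The partition is the ball carving of Charikar et al. (1998). Proposition 4 uses random polynomials, as do Bizeul and Klartag (2025).

### 4.3. The optimal loss and budget

**Theorem 3 (main result).** *For all $T\ge K\ge2$ and $d\ge1$,*
$$c\min(1,\mathcal R)\le\varpi^*(T,d,K)\le C\min(1,\mathcal R),$$
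*where*
$$\mathcal R=\begin{cases}\dfrac{\min(\kappa,d)}{\sqrt d}\Big(\dfrac KT\Big)^{1/(d+2)},& d\le\nu,\\[3mm] \sqrt{\dfrac{\kappa\,(\kappa+\log(d/\nu))}{\nu}},& d>\nu .\end{cases}$$
*The upper bound is attained without replication. If $d>\min(\kappa,\nu)$, it is attained by uniform nonadaptive sampling.*

Let $T^*$ be the least $T\ge K$ with $\varpi^*\le\varepsilon$.

**Corollary 1.** *There is a universal $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge\kappa^2/\varepsilon^2$,*
$$(Kd\varepsilon^2)^{c\log K/\varepsilon^2}\le T^*\le(Kd\varepsilon^2)^{C\log K/\varepsilon^2}.$$

## 5. Examples

Fix a small $\varepsilon$ and let $K$ grow. Theorem 3 gives the following budgets.

| Dimension | Required budget $T^*$ |
|---|---|
| fixed | $\Theta(K)$ |
| $d=\lceil\log K\rceil$ | $K^{(1/2+o(1))\log\log K}$ |
| $\kappa^2/\varepsilon^2\le d\le K$ | $K^{\Theta(\log K)}$ |
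| $d\ge K$ | $d^{\Theta(\log K)}$ |

The linear growth of classical ranking and selection survives in fixed dimension. Logarithmically many context variables already rule out any polynomial bound.

## 6. Conclusion

Theorem 3 gives the order of the best worst-case total decision loss under Lipschitz continuity, with ties included. At fixed accuracy and a fixed number of decisions, the dimension costs only polynomially. The number of decisions enters the degree of that polynomial.

These are statements about the simulation budget in the worst case. The estimator searches a large net and is not computationally efficient. Adaptive allocation can still help on particular instances.

## 7. Proof of statements

Write $D(a\|b)=a\log(a/b)-a+b\ge0$. We use the following form of Pinsker's inequality. If $U$ is $\sigma(A,\mathcal F)$-measurable and $V$ is $\sigma(B,\mathcal F)$-measurable, then
$$\big|E[UV]-E[U\,E(V\mid\mathcal F)]\big|\le\|U\|_\infty\|V\|_\infty\sqrt{2I(A;B\mid\mathcal F)}.\tag{1}$$

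### 7.1. Lemma 1

*Proof.* Put $s=s(\rho)\ge1$ and $S=\mathcal H(\rho_1)+\mathcal H(\rho_2)$, which we may assume finite. Work under the law $P$ in which $\rho,Z_1,Z_2$ are independent and $Z_1,Z_2$ are standard Gaussian. With $\varphi=\rho(Z_1,Z_2)$, the law in the statement is $\varphi P$. Hence
$$E\varphi=1,\qquad E[\varphi(1+\log_+\varphi)^{10}]=s^{10}.\tag{2}$$
For a $\sigma$-field $\mathcal F$, put
$$\mathrm{Ent}(\mathcal F)=E\Big[\varphi\log\frac{\varphi}{E(\varphi\mid\mathcal F)}\Big].$$
This is the minimum of $E\,D(\varphi\|b)$ over $\mathcal F$-measurable $b\ge0$. In particular it lies in $[0,s]$.

**Step 1: an inequality for entropy decrements.** Let $\mathcal F\subset\mathcal F'$. Suppose that $I(A;B\mid\mathcal F)$ and $I(A;B\mid\mathcal F')$ are at most $\iota$. We claim that for every $L\ge s$,
$$\begin{aligned}\mathrm{Ent}(\mathcal F)-\mathrm{Ent}(\mathcal F')\le{}&\mathrm{Ent}(A,\mathcal F)-\mathrm{Ent}(A,\mathcal F')+\mathrm{Ent}(B,\mathcal F)-\mathrm{Ent}(B,\mathcal F')\\&+Cs(s/L)^5+e^{CL}\sqrt\iota .\end{aligned}\tag{3}$$

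We first truncate. For $\Lambda(x)=x\log x$, one has $0\le\Lambda(x+y)-\Lambda(x)-\Lambda(y)\le2\sqrt{xy}$ and $\Lambda(y)\ge-\sqrt y$. Let $U,V\ge0$ with $EU\le1$. Jensen's inequality and Cauchy–Schwarz give, for every $\sigma$-field $\mathcal A$,
$$\big|E\Lambda(E[U+V\mid\mathcal A])-E\Lambda(E[U\mid\mathcal A])\big|\le E[V\log_+V]+3\sqrt{EV}.$$
Take $U=\min(\varphi,e^L)$, first with $V=(\varphi-e^L)_+$ and then with $V=e^{-L}$. In the first case, (2) gives $EV\le(s/L)^{10}$ and $E[V\log_+V]\le s(s/L)^9$. So replacing $\varphi$ by $\min(\varphi,e^L)+e^{-L}$ changes every $\mathrm{Ent}(\mathcal A)$ by at most $Cs(s/L)^5$.

It remains to treat $e^{-L}\le\varphi\le2e^L$. Put
$$a=E(\varphi\mid A,\mathcal F),\quad b=E(\varphi\mid B,\mathcal F),\quad m=E(\varphi\mid\mathcal F),\quad q=ab/m .$$
Define $a',b',m',q'$ in the same way from $\mathcal F'$. The two decrements on the right of (3), minus the one on the left, equal $E[\varphi\log(q'/q)]$.

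Write $\log(q'/q)=\alpha+\beta$, where $\alpha=\log(a'/a)$ is $\sigma(A,\mathcal F')$-measurable and $\beta=\log\big(b'm/(bm')\big)$ is $\sigma(B,\mathcal F')$-measurable. Let $\approx$ denote equality up to $e^{CL}\sqrt\iota$. By (1),
$$E[q'\alpha]=E[(a'\alpha/m')\,b']\approx E[a'\alpha]=E[\varphi\alpha].$$
Likewise $E[q'\beta]\approx E[\varphi\beta]$, $Eq'\approx E\varphi$ and $Eq\approx E\varphi$. Therefore
$$E[\varphi\log(q'/q)]\approx E[q'\log(q'/q)]\ge Eq'-Eq\approx0 .$$
This proves (3). We now return to the original $\varphi$.

**Step 2: descriptions of the slices.** For $u\ge0$, we define a function $A_u$ of $(\rho,Z_1)$ with two components.

The first is the best approximation $\hat\rho_2$ to $\rho_2$ in a codebook that attains $e_{\rho_2}(s(u+1))$ up to $(u+1)^{-2}$.

The second approximates $\lambda=\int\rho(Z_1,z)\,d\gamma(z)$. It is the number $\hat\lambda$ obtained by rounding $\min(\lambda,e^{s(u+1)})$ up to a multiple of $(u+1)^{-2}$.

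Then $A_u$ has at most $\exp(Ce^{s(u+1)})$ values. By Jensen's inequality and (2),
$$E\,D(\lambda\|\hat\lambda)\le(u+1)^{-2}+E[\varphi\log_+(\varphi e^{-s(u+1)})]\le Cs(u+1)^{-2}.$$
Using $\hat\lambda\hat\rho_2(Z_2)$ to approximate $\varphi$ gives
$$\mathrm{Ent}(A_u,Z_2)\le E[\lambda\,\mathrm{KL}(\rho_2\|\hat\rho_2)]+E\,D(\lambda\|\hat\lambda)\le e_{\rho_2}(s(u+1))+Cs(u+1)^{-2}.$$
Define $B_v=B_v(\rho,Z_2)$ symmetrically. By monotonicity of $e_{\rho_1}$ and $e_{\rho_2}$,
$$\sum_{u\ge0}\mathrm{Ent}(A_u,Z_2)+\sum_{v\ge0}\mathrm{Ent}(B_v,Z_1)\le S/s+Cs.\tag{4}$$

**Step 3: a description of $\rho$.** Put $L_t=s\sqrt{t+1}$. For $0\le v\le t$, let
$$N_{t,v}=\big\lceil e^{s(t-v)+C_1L_t}\big\rceil,$$
where $C_1$ is a large constant. Batch $(t,v)$ is a list of pairs $(z,B_v(\rho,z))$ at fresh independent Gaussian points $z$. Its length is independent and uniform on $\{0,\dots,N_{t,v}-1\}$. Let $M_t$ consist of all batches $(t',v)$ with $t'\le t$, and let $\mathcal F_t=\sigma(Z_1,Z_2,M_t)$.

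Condition on $Z_1$ and on the other batches in $M_t$. If batch $(t,v)$ has length $i$, then $(Z_2,B_v)$ is distributed as an $(i+1)$st entry of that batch. By the chain rule, the amounts of information about $A_u$ in successive entries sum to at most $H(A_u)$. Averaging over $i$ gives
$$I(A_u;B_v\mid\mathcal F_t)\le H(A_u)/N_{t,v}\le Ce^{s-C_1L_t}\qquad(u+v\le t).\tag{5}$$

Given the lengths and the points, $M_t$ has at most $\exp(e^{w_t})$ values, where $w_t=st+C_2L_t$. The lengths and points are independent of $\rho$, so we may fix a choice that is at least as good as the average. The densities $E(\rho\mid M_t)$ then form a codebook, and
$$e_\rho(w_t)\le E\,\mathrm{KL}\big(\rho\,\|\,E(\rho\mid M_t)\big)=\mathrm{Ent}(\mathcal F_t)=:e_t .$$

**Step 4: summation.** Fix $n$, and in this summation replace $\mathcal F_n$ by the full $\sigma$-field. All entropies and informations conditional on it vanish.

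For each $t<n$ and each of the $t+1$ pairs with $u+v=t$, apply (3) to $A_u,B_v$ and $\mathcal F_t\subset\mathcal F_{t+1}$, with $L=L_t$. For large $C_1$, (5) bounds the error terms by $Cs(t+1)^{-5/2}$.

The left sides sum to $\sum_{t<n}e_t$. The terms involving a given $A_u$ telescope to $\mathrm{Ent}(A_u,\mathcal F_u)\le\mathrm{Ent}(A_u,Z_2)$, and similarly for $B_v$. The errors sum to at most $Cs$. Letting $n\to\infty$ and using (4),
$$\Sigma:=\sum_{t\ge0}e_t\le S/s+Cs .$$

Since $e_t\le s$,
$$\sum_t\frac{e_t}{\sqrt{t+1}}\le\sqrt s\sum_t\frac{e_t}{\sqrt{e_0+\dots+e_t}}\le2\sqrt{s\Sigma}.$$
Also $e_\rho\le s$ and $w_{t+1}-w_t\le s+C_2s/\sqrt{t+1}$. Hence
$$\mathcal H(\rho)\le sw_0+s\Sigma+2C_2s\sqrt{s\Sigma}\le S+Cs\sqrt S+Cs^2\le(\sqrt S+Cs)^2.\qquad\blacksquare$$

### 7.2. Lemma 2

*Proof.* Fix a realization of $\rho$. Put $u=1+\log_+\rho$, $m_r=\int\rho u^r\,d\gamma$ and $j=(\int\rho|\nabla\log\rho|^{20}d\gamma)^{1/10}$. The inequality of Gross (1975) states that
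$$\int G^2\log\big(G^2/\|G\|_2^2\big)\,d\gamma\le2\int|\nabla G|^2d\gamma .$$
Take $G^2=\rho u^9$. Then $|\nabla G|\le5G|\nabla\log\rho|$ and $G^2\log G^2\ge\rho u^9(u-1)-1$. Hölder's inequality gives
$$m_{10}\le1+m_9(1+\log m_9)+50\,m_{10}^{9/10}j .$$
With $x=m_{10}^{1/10}$ we have $1\le m_9\le x^9$. Thus $x\le2+9\log x+50j$, so $x\le C(1+j)$. Take tenth powers and expectations. $\blacksquare$

### 7.3. Lemma 3

*Proof.* Constants here may depend on $a$. By Lemma 2, $s(\rho)\le C$.

Let $g=\sqrt\rho$, and let $g_{>j}$ be the part of its Hermite expansion of degree above $j$. Then
$$\sum_{j\ge0}E\|g_{>j}\|_2^2=E\|\nabla g\|_2^2\le C.\tag{6}$$
For $j\ge1$, take an $e^{-j}$-net of the $L_2$ unit ball of polynomials of degree at most $j$. It can be chosen with log-cardinality at most $(n+1)^j(j+2)\le(2n)^{3j}$. Let $\hat g$ be its element nearest to $g-g_{>j}$.

To control the divergence we must also avoid severe underestimates of $g$. Let $P_\tau$ be the Ornstein–Uhlenbeck operator, which multiplies degree $i$ by $e^{-\tau i}$. Put $\tau=j^{-1/2}$ and $\tilde g=P_\tau\hat g$. Then $\|\tilde g-P_\tau g\|_2\le2e^{-\sqrt j}$.

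Let $U,V$ be independent standard Gaussian vectors, and put $U_\theta=U\cos\theta+V\sin\theta$. Let $U'=U_\vartheta$, where $\vartheta=\arccos e^{-\tau}\le\sqrt{2\tau}$. The derivative of $U_\theta$ is standard Gaussian and independent of $U_\theta$. Integrating along this path (the Maurey–Pisier argument) gives, for $v=\rho^{1/6}$,
$$E|v(U)-v(U')|^6\le C\tau^3E\int\rho|\nabla\log\rho|^6d\gamma\le Cj^{-3/2}.$$
Pointwise, $(g(U)-2g(U'))_+^2\le C|v(U)-v(U')|^6$, and the same holds with $U,U'$ exchanged. Since $P_\tau g(U)=E[g(U')\mid U,\rho]$, Jensen's inequality yields
$$E\|(g-2\tilde g)_+\|_2^2+E\|(\tilde g-2g)_+\|_2^2\le Cj^{-3/2}.\tag{7}$$

Let $h=\max(\hat g,\tilde g/2,1/j)$, which is determined by $\hat g$. Where $g\le8h$,
$$D(g^2\|h^2)\le C(g-h)^2\le C\big[(g-\hat g)^2+(\tilde g-2g)_+^2+j^{-2}\big].$$
Where $g>8h$, we have $g\le2(g-2\tilde g)_+$, so
$$D(g^2\|h^2)\le2g^2\log(jg)\le Cj^{1/4}(g-2\tilde g)_+^2+2\rho\,(\log g-j^{1/4})_+ .$$
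The last term has expected integral at most $Cj^{-9/4}$, because $s(\rho)\le C$.

Normalizing $h^2$ to a density can only decrease $\int D(\rho\|h^2)\,d\gamma$. By (7),
$$e_\rho(3j\log(2n))\le CE\|g_{>j}\|_2^2+Cj^{-5/4}.$$
Sum over $j$, using (6) and $e_\rho\le s(\rho)\le C$. $\blacksquare$

### 7.4. Theorem 1

*Proof.* We may increase $J$ to a power of two. We may also add coordinates on which $\rho$ does not depend, so that the dimension is $nJ$ with $n=\lceil d/J\rceil$. Marginalizing a codebook reverses this step without increasing any divergence.

Next, compose $\rho$ with an independent uniformly random rotation. A codebook for the rotated density performs at least as well as its average for some fixed rotation, and can be rotated back. So it suffices to treat the rotated density. For it, the direction of $\nabla\log\rho(Z)$ is uniform and independent of its length.

Split the coordinates in half repeatedly. At height $i$, where $0\le i\le\log_2J$, a block $b$ has $n2^i$ coordinates. Let $\rho_b$ be the conditional density of $Z_b$ given $\rho$ and the other coordinates.

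The square of one coordinate of a uniform unit vector in $\mathbb R^{nJ}$ has $L_{10}$ norm at most $C/(nJ)$. Hence $J(\rho_b)\le C2^i$. Also $\rho_b\le e^p$. By Lemma 2,
$$s(\rho_b)\le C\min(2^i,p).$$

By symmetry, $x_i=\sqrt{2^{-i}\mathcal H(\rho_b)}$ depends only on the height. Lemma 3 gives $x_0\le C\sqrt{\log(2n)}$. The two conditional densities of $\rho_b$ are those of its half-blocks, so Lemma 1 gives
$$x_i\le x_{i-1}+C\min(2^{i/2},\,p2^{-i/2}).$$
These increments sum to at most $C\sqrt p$. At the top, $\mathcal H(\rho)\le CJ(p+\log(2n))$. $\blacksquare$

### 7.5. Lemma 4

*Proof.* The numbers $h_n=H(\bar F(Z)\mid M_n,Z)$ are nonincreasing and lie in $[0,h]$. So some $n\in\{0,N^2,\dots,(N-1)N^2\}$ has $h_n-h_{n+N^2}\le h/N$.

Take $N^2$ fresh Gaussian points, and let $V_i$ be the vector of rounded values of $F_1,\dots,F_u$ at the $i$th point. Condition all entropies on $M_n$ and these points. Subadditivity, independence of the draws and the chain rule give
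$$N^2H(V_1\mid W)\ge H(V_1,\dots,V_{N^2})-N\ge uN^2h_{n+N^2}-N .$$
Since $H(V_1)=uh_n$, the claim follows. $\blacksquare$

### 7.6. Theorem 2

*Proof.* Let $A$ and $p_0$ be large universal constants, chosen at the end. Constants in Steps 1–4 do not depend on them. Apply Lemma 4 with $N=\lceil2e^{Aw}\rceil$ and $h\le Cw$, and write $M=M_n$ and $\eta=1/(100w)$.

Let $R=F-F'$, and define the conditional quantiles
$$q_m(z)=\min\{t:\ P(R(z)>t\mid M)\le2^{-m}\}.$$
They are 2-Lipschitz in $z$ and satisfy $P(R(z)\ge q_m(z)\mid M)\ge2^{-m}$. By symmetry, $q_1\le0$. We will show that
$$P(q_p(Z)>\delta_p)\le2^{-p}\quad\text{for every power of two }p\ge p_0.\tag{8}$$
For $p>w$ this is trivial, since $\delta_p>\sqrt w$. Suppose that it fails for some $p\le w$. Write $\delta=\delta_p$ and $\langle t\rangle=\min(1,t_+)$.

**Step 1: locate a gap between quantiles.** Let $\omega=\exp(4p\langle q_p(Z)/\delta\rangle)$, and let $P_\omega$ be the law proportional to $\omega P$. Then $E\omega\ge e^{3p}$, while $\omega\le e^{2p}$ when $q_p(Z)\le\delta/2$. Hence $P_\omega(q_p(Z)>\delta/2)\ge1/2$.

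For $m=1,2,4,\dots,p/2$, put
$$r=p/m,\qquad \tau_m=\delta r^{-1/4}/12 .$$
We have $\sum_m\tau_m<\delta/2$ and $\sum_m1/r<1$. The increments $q_{2m}-q_m$ sum to at least $q_p$. So for some $m$, which we now fix, the event
$$\mathcal B=\{q_{2m}(Z)-q_m(Z)\ge\tau_m\}$$
has $P_\omega(\mathcal B)\ge1/(2r)$.

**Step 2: tilt many copies across the gap.** Take $8r$ conditionally independent copies $R_l=F_l-F_l'$. As functions of $z$, define
$$\xi_l=\Big\langle\frac{R_l-q_m}{\tau_m}\Big\rangle,\qquad\bar\xi=\frac1{8r}\sum_l\xi_l,\qquad L=\prod_l\frac{e^{600m\xi_l}}{E(e^{600m\xi_l}\mid M)} .$$
Let $Q_0$ be proportional to $\omega L(Z)P$. Under $Q_0$, the pair $(M,Z)$ has law $P_\omega$. Given this pair, the copies are independent, each with its law tilted by $e^{600m\xi_l(Z)}$.

On $\mathcal B$, the untilted conditional probability of $\xi_l=1$ is at least $4^{-m}$. So the tilted probability of $\xi_l<0.99$ is at most $(4e^{-6})^m<0.01$, and the tilted mean of $1-\xi_l$ is at most $0.02$. Markov's inequality gives
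$$Q_0(\bar\xi\ge0.95)\ge1/(4r).$$

Put $\zeta=(16r)^{-20(0.95-\bar\xi)_+}$. Let $\varphi$ be $\omega L\zeta$ divided by its $P$-expectation, and let $Q=\varphi(Z)P$. We have $\zeta\le1$ and $E_{Q_0}\zeta\ge1/(4r)$, while $\zeta\le1/(16r)$ when $\bar\xi\le0.9$. Therefore
$$dQ/dQ_0\le4r,\qquad Q(\bar\xi>0.9)\ge3/4,\qquad|\log\varphi|\le C_0p .$$

Let $\mathcal E$ be the event that at least three quarters of the copies satisfy
$$\bar F_l(Z)-\bar F_l'(Z)>q_m(Z)+\eta .$$
This inequality implies $R_l(Z)>q_m(Z)$. It is implied by $\xi_l\ge1/2$, because $\tau_m\ge4\eta$. The divergence between Bernoulli laws with means $3/4$ and $2^{-m}$ is at least $m/8$. Chernoff's bound and the preceding display give
$$P(\mathcal E\mid M,Z)\le e^{-p},\qquad Q(\mathcal E)\ge3/4.\tag{9}$$

**Step 3: the tilt has a small gradient.** Each $\xi_l$ is $(4/\tau_m)$-Lipschitz. Since $r\le p$, both $|\nabla\log\omega|$ and $|\nabla\log\zeta|$ are at most $Cp/\delta$. Differentiating the normalizing factors in $L$ gives, almost surely at $Z$,
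$$\nabla\log L=600m\sum_l\big(\nabla\xi_l-E_{Q_0}[\nabla\xi_l\mid M,Z]\big).$$
Under $Q_0$, the summands are conditionally independent, centered and of norm at most $8/\tau_m$. The norm of their sum has mean at most $C\sqrt r/\tau_m$. By the bounded differences inequality, its $L_{20}$ norm obeys the same bound. Hence
$$\big\||\nabla\log L|^2\big\|_{L_{10}(Q)}\le C(4r)^{1/10}\,\frac{m^2r}{\tau_m^2}\le\frac{Cm^2r^{8/5}}{\delta^2}\le\frac{Cp^2}{\delta^2}.$$

Let $\lambda=\int\varphi\,d\gamma$ and $\rho=\varphi/\lambda$. Under $Q$, $\rho$ is a random regular density and $Z$ is drawn from it. We have shown that
$$J(\rho)\le J:=Cp^2/\delta^2=Cpw/(p+\ell).$$
Taking $C\ge2$, we have $J\ge1$ and $\log_+(d/J)\le\ell+\log(1+\ell/p)\le2\ell$. Theorem 1 gives $\mathcal H(\rho)\le Cpw$.

**Step 4: contradiction.** By Step 3, there is an approximation $\hat\rho$ from a codebook of log-cardinality at most $e^{Aw}$ with $E_Q\mathrm{KL}(\rho\|\hat\rho)\le Cp/A$. Use $\int\rho\log_+(\rho/\hat\rho)\,d\gamma\le\mathrm{KL}(\rho\|\hat\rho)+1$ and Markov's inequality. For large $A$ and $p_0$,
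$$Q\big(\rho(Z)>e^{p/2}\hat\rho(Z)\big)\le1/4 .$$
Put $\hat\lambda=e^{\lceil\log\lambda\rceil}$. Outside this event,
$$\varphi(Z)\le\psi:=\min\{e^{p/2}\hat\lambda\hat\rho(Z),\ e^{C_0p}\}.$$
Moreover $E_P\psi\le e^{1+p/2}$.

The variable $\psi$ is a function of $Z$ and $W=(\hat\rho,\hat\lambda)$. The latter is a function of $M$ and the copies, with at most $e^N$ values. The event $\mathcal E$ depends only on $M$, $Z$ and the rounded values at $Z$ of $16r\le16w$ draws. Lemma 4, (1) and the first part of (9) give
$$Q(\mathcal E)\le\tfrac14+E_P[\psi1_{\mathcal E}]\le\tfrac14+e^{1-p/2}+Cw\,e^{C_0w-Aw/2}\le\tfrac12$$
for large $A$ and $p_0$. This contradicts the second part of (9), and proves (8).

**Step 5: moments.** By (8) and symmetry, $P(|R(Z)|>\delta_p)\le4\cdot2^{-p}$ for powers of two $p\ge p_0$. Since $\delta_{tp}\le t\delta_p$ for $t\ge1$,
$$E|R(Z)|^p\le\delta_p^p\Big(1+4\sum_{i\ge0}2^{(i+1-2^i)p}\Big)\le C\delta_p^p .$$
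Rounding $p$ up extends the theorem to all $p\ge1$. $\blacksquare$

### 7.7. Proposition 1

*Proof.* Apply the normal distribution function in each coordinate. This map is 1-Lipschitz and sends $\gamma$ to the uniform law on $Y$. Composition with it preserves $L_p$ distances, so we may work with $\gamma$.

Let $C$ be the constant in the moment bound of Theorem 2. Let $\mathcal G$ be a finite subset of the class with pairwise distances above $2C\delta_p$, and let $F$ be uniform on it. Theorem 2 gives $P(F=F')\ge1/2$.

Given the sampling points, $M_n$ has at most $(100w^{3/2}+1)^n$ values. Therefore
$$\tfrac12\le E\max_fP(F=f\mid M_n)\le(100w^{3/2}+1)^n/|\mathcal G| .$$
This bounds the size of every such separated set. A maximal one is the required net. $\blacksquare$

### 7.8. Proposition 2

*Proof.* Hölder's inequality gives $\|h\|_{[K]}\le K^{1/\kappa}\|h\|_\kappa\le e\|h\|_\kappa$. Let
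$$\Xi=\max_{x\in\chi,\ \psi\in\Psi}\Big|\frac1n\sum_i\tilde G_{x,i}\psi(y_{x,i})-\int f_x\psi\Big|.$$
The centered summands are independent and $CK$-sub-Gaussian, whatever $\sigma_x$ is. Hence $E\Xi\le CK\sqrt{\log(K|\mathcal G|)/n}$.

Choose $g\in\mathcal G$ with $\|g-f_x\|_{[K]}\le e\delta$. The criterion defining $\hat f_x$ is at most $e\delta+\Xi$ at $g$, and therefore also at $\hat f_x$. Testing with the function chosen for this pair gives $\|\hat f_x-g\|_{[K]}\le2e\delta+2\Xi$. So $h_x=\hat f_x-f_x$ satisfies $\|h_x\|_{[K]}\le3e\delta+2\Xi$.

For any partition $(A_x)$ of $Y$, the functions $1_{A_x}\mathrm{sign}(h_x)/(|A_x|+1/K)$ are admissible in the definition of the norm. Thus
$$\sum_x\int_{A_x}|h_x|\le\sum_x(|A_x|+1/K)\|h_x\|_{[K]}\le2\max_x\|h_x\|_{[K]} .$$
The loss at $y$ is at most $|h_{\hat x(y)}(y)|+|h_{x^*(y)}(y)|$, where $x^*$ is an optimal rule. Apply the display to the partitions induced by $\hat x$ and $x^*$. $\blacksquare$

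### 7.9. Proposition 3

*Proof.* We use only the first $k$ coordinates. Put
$$\beta=\tfrac1{100}(K/T)^{1/(k+2)},\quad R=\beta\sqrt k,\quad s=\tfrac1{40}\min(k,\log K),\quad t=\min(1,sR/k).$$

**The prior.** Independently for each decision, let centers arrive in $\mathbb R^k$ as a homogeneous space-time Poisson process. Assign each point to the earliest center within distance $R$. Every cell has volume at most $\bar v=(\sqrt{2\pi e}\,\beta)^k$.

If the first center within $R+t$ of $y$ lies within $R-t$ of $y$, then the ball of radius $t$ about $y$ lies in one cell. This has probability
$$\Big(\frac{R-t}{R+t}\Big)^k\ge\alpha:=e^{-4s}\ge\max(K^{-1/10},e^{-k/10}).$$

Mark each cell independently with probability $\theta=1/(10K\alpha)\le0.054$. On a marked cell of decision $x$, let $F_x(y)$ be the distance from $y$ to the complement of the cell, divided by $t$ and capped at 1. Elsewhere let $F_x=0$. Then $f_x=1-tF_x$ satisfies Assumption 1, and for every $y$,
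$$E\max_xF_x(y)\ge1-(1-\alpha\theta)^K\ge1-e^{-0.1}>0.095 .$$

**What a procedure can find.** Condition on the partitions, and index the cells of all decisions by $j$. Let $N_j$ count the runs in cell $j$ of its decision. Let $v_j$ be the volume of the contexts in that cell at which $\hat x$ selects its decision. Then $\sum_jN_j\le T$, $\sum_jv_j=1$ and $v_j\le\bar v$.

Let $P_j^0,P_j^1$ be the laws of the experiment given that cell $j$ is unmarked or marked. Conditioning on the other marks and using the chain rule gives $\mathrm{KL}(P_j^0\|P_j^1)\le t^2E_j^0N_j/2$. This divergence bounds $\int(\sqrt{dP_j^1}-\sqrt{dP_j^0})^2$. The triangle inequality in $L_2$ therefore gives
$$E_j^1v_j\le\Big(\sqrt{E_j^0v_j}+\sqrt{\bar vt^2E_j^0N_j/2}\Big)^2\le1.2\,E_j^0v_j+3\bar vt^2E_j^0N_j .$$
For nonnegative variables, $E_j^0\le E/(1-\theta)$. Hence
$$E\int_Y F_{\hat x(y)}(y)\,dy\le\theta\sum_jE_j^1v_j\le\frac{\theta}{1-\theta}\big(1.2+3\bar vt^2T\big)<0.075 ,$$
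because $\theta\bar vt^2T\le k5^k\beta^{k+2}T/K\le10^{-4}$. The average loss is at least $0.02t$, which has the stated order. $\blacksquare$

### 7.10. Proposition 4

*Proof.* Let $\Omega$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries, so $|\Omega|\ge(d/k)^k$. Independently for each decision, let
$$\xi_x(y)=|\Omega|^{-1/2}\sum_{v\in\Omega}\big(g_{x,v}\cos(2\pi v\cdot y)+g'_{x,v}\sin(2\pi v\cdot y)\big),$$
with independent standard normal coefficients. Each $\xi_x(y)$ is standard normal, so $E\min_x\xi_x(y)\le-c_0\sqrt\kappa$ for a universal $c_0>0$. Also
$$E(\xi_x(y)-\xi_x(y'))^2\le4\pi^2(k/d)|y-y'|^2.\tag{10}$$

**Lipschitz approximation.** Clip $\xi_x$ to $[-B,B]$, obtaining $\bar\xi_x$. Choose $B=C\sqrt\kappa$ so large that $E\max_x|\bar\xi_x(y)-\xi_x(y)|\le c_0/16$. Define
$$F_x(y)=\sup_{y'\in\mathbb R^d}\big(\bar\xi_x(y')-L|y-y'|\big).$$
This function is $L$-Lipschitz with values in $[-B,B]$, and
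$$0\le F_x(y)-\bar\xi_x(y)\le S_x:=\sup_{|y'-y|\le2B/L}\big(\xi_x(y')-\xi_x(y)\big).$$

By (10), the Sudakov–Fernique comparison with a linear Gaussian field gives $ES_x\le4\pi B\sqrt k/L$. By Gaussian concentration, $S_x-ES_x$ is sub-Gaussian with parameter $4\pi B\sqrt{k/d}/L$. Since $\log K\le d$, it follows that $E\max_xS_x\le CB\sqrt k/L$. Taking $L=C'\sqrt k$ with $C'$ large gives
$$E\max_x|F_x(y)-\xi_x(y)|\le c_0\sqrt\kappa/8 .$$
With $a=\min(1/L,1/(2B))$, the functions $f_x=\frac12+aF_x$ satisfy Assumption 1.

**Information.** For a fixed rule with decision regions $A_x$, the variable $\sum_x\int_{A_x}\xi_x$ is centered Gaussian. By Bessel's inequality its variance is at most $\sum_x|A_x|/|\Omega|=1/|\Omega|$.

Each run has divergence at most $1/8$ from $N(1/2,1)$. So every adaptive procedure has $I(\xi;\hat x)\le T/8$. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), gives
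$$\Big|E\int_Y\xi_{\hat x(y)}(y)\,dy\Big|\le\sqrt{2I(\xi;\hat x)/|\Omega|}\le c_0/4$$
when $|\Omega|\ge CT$. The average loss is therefore at least
$$a\big(c_0\sqrt\kappa-c_0\sqrt\kappa/4-c_0/4\big)\ge c\min\{1,\sqrt{\kappa/k}\}.\qquad\blacksquare$$

### 7.11. Theorem 3

*Proof.* **Lower bound.** For $d\le\nu$, use Proposition 3 with $k=d$.

For $d>\nu$, the choice $k=\lfloor\nu\rfloor$ gives $\varpi^*\ge c\min(1,\kappa/\sqrt\nu)$. This suffices unless $\kappa^2\le\nu$ and $\log(d/\nu)\ge C_1$, where $C_1$ is a large constant. In that case take
$$k=\lceil C_1\nu/\log(d/\nu)\rceil\le2\nu .$$
Then $k\log(d/k)\ge C_1\nu/2$, while $\log T\le2\nu$ and $\log K\le d$. Proposition 4 gives $\varpi^*\ge c\min\{1,\sqrt{\kappa\log(d/\nu)/\nu}\}$. Together the two bounds give $c\min(1,\mathcal R)$.

**Upper bound.** Every rule has loss at most 1. Put $n=\lfloor T/K\rfloor$.

*(a) Large dimension.* Let $w=\min(c_1\nu,d)$, with $c_1$ small. We claim that uniform sampling achieves
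$$\varpi\le C\delta_\kappa=C\sqrt{\kappa(\kappa+\log(d/w))/w}.$$
We may assume $\delta_\kappa<1$. Then $w>\kappa^2$ and $\log(d/w)<w$, so Proposition 1 applies. Since $K\le e^w$, the second term in Proposition 2 is at most
$$Ce^{Cw-\nu/2}\le Ce^{-w}\le C\delta_\kappa .$$
This proves the claim. It gives the theorem when $d>\nu$. It also gives the theorem when $\kappa<d\le\nu\le C_2d$, for any fixed $C_2$.

*(b) $\kappa<d$ and $\nu>C_2d$.* Let $b=\lfloor c_2n^{1/(d+2)}\rfloor$, with $c_2$ small. Choose $C_2$ so large that $b\ge1$. Divide $Y$ into $b^d$ equal cubes.

On each cube, subtract the minimum of $f_x$ and rescale both the context and the values by $b$. The result is 1-Lipschitz on $Y$ with range in $[0,\sqrt d]$. Approximate it using Proposition 1 with $w=d$ and $p=\kappa$.

Round the minima to multiples of $1/(b\sqrt d)$. Minima on adjacent cubes differ by at most $1/b$. Along a spanning tree of the cubes, each rounded minimum after the first therefore has at most $2\sqrt d+3$ possibilities. The first has at most $b\sqrt d+1$.

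This gives an $L_\kappa$-net of radius $C\kappa/(b\sqrt d)$ with log-cardinality at most $b^de^{Cd}$. Since $K\le e^d$, the second term in Proposition 2 is at most
$$e^{Cd}c_2^{(d+2)/2}/b\le1/(b\sqrt d).$$
Hence $\varpi\le C\kappa/(b\sqrt d)\le C\mathcal R$.

*(c) $d\le\min(\kappa,\nu)$.* Let $b=\lfloor n^{1/(d+2)}\rfloor$, and give each of the $b^d$ cubes $Kb^2$ runs at fresh uniform contexts. Each cube is then a $K$-armed bandit with means in $[0,1]$ and $C$-sub-Gaussian noise.

For such a bandit, the MOSS policy has expected regret at most $C(\sqrt{Km}+K)$ over $m$ runs (Audibert and Bubeck 2009; Lattimore and Szepesvári 2020, Theorem 9.1). Run it, and use throughout the cube the decision played in a uniformly chosen run. That decision's expected excess mean is at most $C/b$. Variation within a cube adds at most $2\sqrt d/b$. Hence $\varpi\le C\sqrt d/b\le C\mathcal R$.

In all three cases, the simulated pairs are almost surely distinct. $\blacksquare$

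### 7.12. Corollary 1

*Proof.* Put $z=d\varepsilon^2/\kappa^2\ge1$ and $\nu_0=\kappa(\kappa+\log z)/\varepsilon^2$. Then
$$\max(1,\sqrt z/2)\le d/\nu_0\le z .$$
It follows that $\mathcal R^2\ge c\varepsilon^2\nu_0/\nu$ for $\nu<\nu_0$, and $\mathcal R^2\le C\varepsilon^2\nu_0/\nu$ for $\nu\ge\nu_0$. In the branch $d\le\nu$, the latter uses $d^{-1}e^{-2(\nu-1)/(d+2)}\le C/\nu$.

By Theorem 3, $\log(eT^*/K)$ has order $\nu_0$ for small $\varepsilon$. Since $\log K\le\varepsilon^2\nu_0$, so does $\log T^*$. Finally, $\kappa+\log z$ has the same order as $\log(Kd\varepsilon^2)$, and $\kappa$ has the same order as $\log K$. $\blacksquare$
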